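# Exploiting Ideal Update Targets for a Short Convergence Proof of Best-Match Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof that tabular *best-match learning* converges to the optimal Q-values. The result is due to van Seijen, Whiteson, van Hasselt and Wiering, who proved it separately for the last-visit model and the $n$-transition model. We cover both models, under the original conditions, by rerunning the algorithm with the optimal state values in its update targets. The rerun only computes averages, so it converges. A deterministic argument then shows that the limiting error $L$ of the actual algorithm satisfies $L\le\gamma L$. The only convergence theorem we import is the one for square-integrable martingales.

**Keywords:** reinforcement learning, best-match learning, sparse models, almost sure convergence

## 1. Introduction

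An agent in *reinforcement learning* must learn to act from sampled rewards and transitions. *Model-free* methods such as Q-learning (Watkins and Dayan, 1992) fold each sample into a value estimate and then discard it. *Model-based* methods use the samples to estimate the environment, which lets them reuse data at a higher cost in space.

*Best-match learning* (van Seijen et al., 2011) keeps some samples in a sparse model and summarizes the others in a model-free table. Its main guarantee is convergence to the optimal Q-values however small the model is. This is Theorem 10 of that article for the *last-visit model* (LVM) and Theorem 12 for the *$n$-transition model* (NTM). The proofs occupy three appendices and rely on a stochastic approximation lemma of Singh et al. (2000) and on the convergence of Q-learning. We know of no later simplification.

Q-learning itself has been analyzed in several ways. Tsitsiklis (1994) first bounds the iterates and then shrinks the bound, allowing outdated values in the updates. Regehr and Ayoub (2021) give an elementary account of the action-replay proof. Closest to our approach, Szepesvári and Littman (1999) reduce the convergence of a learning algorithm to that of a process whose targets use the optimal values. Wainwright (2019) uses a similar comparison for finite-time bounds.

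In this article, we apply the comparison of Szepesvári and Littman to best-match learning, without invoking their theorem. Two observations make the proof short. First, the NTM comparison process is a sample mean plus a multiple of the gap between two averages of the same data. Second, for both models, the difference between the algorithm and the comparison process is built from discounted errors by convex combinations alone.

Section 2 fixes notation, and Section 3 proves two classical facts about averages. Section 4 describes the algorithms and states the theorem, which is proven in Appendix A. Section 5 compares this proof with the original, Section 6 lists open directions, and Section 7 concludes.

## 2. Background

Consider a *Markov decision process* with states $\mathcal S$, actions $\mathcal A$ and discount factor $\gamma\ge0$. We write $x=(s,a)$ for a state-action pair. At timestep $t$ the agent visits a pair $x_t$ and observes a *sample*, consisting of a reward $r_{t+1}$ and a next state $s'_{t+1}$. Let $\mathcal F_t$ be the history just before this observation, including $x_t$ and the agent's random choices so far. Given $\mathcal F_t$, the distribution of the sample depends only on $x_t$. The behavior policy and the restarts between episodes are arbitrary.

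For a table $Q$, let $V(s)=\max_aQ(s,a)$, with $V(s)=0$ at terminal states. Define $V^*$ in the same way from the optimal Q-values $Q^*$. With $\|\cdot\|$ the maximum norm,

$$|V(s)-V^*(s)|\le\|Q-Q^*\|. \tag{1}$$

We call $y_t=r_{t+1}+\gamma V^*(s'_{t+1})$ the *ideal update target*. The Bellman optimality equations say that

$$E[y_t\mid\mathcal F_t]=Q^*(x_t). \tag{2}$$

We use martingale convergence in the following form (Williams, 1991, Section 12.13). Let $(\mathcal H_t)$ be a filtration, and let $d_t$ be square-integrable and $\mathcal H_{t+1}$-measurable with $E[d_t\mid\mathcal H_t]=0$. If $\sum_tE[d_t^2\mid\mathcal H_t]<\infty$ with probability 1 (w.p.1), then $\sum_td_t$ converges w.p.1.

## 3. Running Averages

A *running average* of inputs $u_t$ with rates $\beta_t\in[0,1]$ is a real sequence satisfying

$$Z_{t+1}=(1-\beta_t)Z_t+\beta_tu_t .$$

For example, rate $1/k$ at the $k$-th of a selected set of timesteps, and rate 0 elsewhere, gives the ordinary mean of the selected inputs. The next two lemmas are standard, as is the use of martingale tails to prove the second (see, for example, Belomestny et al., 2026).

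**Lemma 1** *If $\sum_t\beta_t=\infty$, then $\limsup|Z_t|\le\limsup|u_t|$.*

**Proof** If $|u_t|\le c$ for $t\ge t_0$, then $|Z_{t+1}|-c\le(1-\beta_t)(|Z_t|-c)$ for $t\ge t_0$. Since $\prod_{t\ge t_0}(1-\beta_t)=0$, iterating gives $\limsup|Z_t|\le c$. ■

**Lemma 2** *Let $\beta_t$ be $\mathcal H_t$-measurable with $\sum_t\beta_t^2<\infty$ w.p.1. Let $u_t$ be $\mathcal H_{t+1}$-measurable with $E[u_t^2\mid\mathcal H_t]\le K$ for a constant $K$. Then the following holds on almost every path: if $\sum_t\beta_t=\infty$, and $E[u_t\mid\mathcal H_t]$ equals the same number $m$ for all large $t$ with $\beta_t>0$, then $Z_t\to m$.*

**Proof** Put $d_t=\beta_t(u_t-E[u_t\mid\mathcal H_t])$. Since $E[d_t^2\mid\mathcal H_t]\le K\beta_t^2$, the tails $T_t=\sum_{k\ge t}d_k$ exist and tend to 0 w.p.1. On a path as described, $W_t=Z_t-m+T_t$ satisfies, for all large $t$,

$$W_{t+1}=(1-\beta_t)(Z_t-m)+d_t+T_{t+1}=(1-\beta_t)W_t+\beta_tT_t .$$

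Lemma 1 gives $W_t\to0$, so $Z_t\to m$. ■

## 4. Best-Match Control

This section restates the two control classes of van Seijen et al. (2011, Algorithms 3 and 5). Both keep a table $Q$ and a model-free table $Q^{mf}$, which start from the same arbitrary values. The tables change through *model-free updates* and *best-match updates*, which have the respective forms

$$Q^{mf}(x)\leftarrow(1-\alpha)\,Q^{mf}(x)+\alpha\,\upsilon, \tag{3}$$

$$Q(x)\leftarrow w\,Q^{mf}(x)+(1-w)\,\upsilon. \tag{4}$$

At each timestep the agent processes the new sample and then performs finitely many best-match updates of visited pairs. The schedule is arbitrary, provided that each pair receives a best-match update between any two of its visits. The classes differ in the weight $w$ and the update target $\upsilon$.

### 4.1 Best-Match LVM Control

On visiting $x$ at timestep $t$, the agent sets $Q^{mf}(x)\leftarrow Q(x)$. It then stores the new sample $(r,s')$ and its learning rate $\alpha=\alpha_t(x)$, replacing those from the previous visit. A best-match update of $x$ uses $w=1-\alpha$ and $\upsilon=r+\gamma V(s')$, with the current $V$.

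At the first visit, the assignment $Q^{mf}(x)\leftarrow Q(x)$ changes nothing. At each later visit, it copies the result of the latest best-match update of $x$. It is therefore an instance of (3), with the rate of the previous visit and a target computed since that visit.

### 4.2 Best-Match NTM Control

On visiting $x$ at timestep $t$, the agent *accepts* the sample $(r,s')$ into the model if $s'$ lies in a set $M_t(x)$. Otherwise it *rejects* the sample and performs (3) with $\alpha=\alpha_t(x)$ and $\upsilon=r+\gamma V(s')$.

In a best-match update of $x$, the weight $w$ is the fraction of the samples of $x$ that were rejected. The target is $\hat{\mathcal R}_x+\gamma\sum_{s'}\hat{\mathcal P}_x^{s'}V(s')$, computed from the mean reward and the transition frequencies of the accepted samples. Equivalently, $\upsilon$ is the mean of $r+\gamma V(s')$ over the accepted samples of $x$, with the current $V$. If there are none, then $w=1$ and we set $\upsilon=0$.

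The original proof treats $M_t(x)$ as fixed. We allow any $\mathcal F_t$-measurable set that changes finitely often. This includes the rule that keeps the first $n$ distinct next states: $M_t(x)=\mathcal S$ until $n$ have been seen, and $M_t(x)$ consists of those $n$ afterwards.

### 4.3 Convergence to the Optimal Q-Values

As usual, a learning rate may depend on the past but not on the sample it weights, except through whether that sample is rejected.[^1] Formally, $\alpha_t(x)$ is $\mathcal G_t$-measurable. For the LVM, $\mathcal G_t=\mathcal F_t$. For the NTM, $\mathcal G_t$ is generated by $\mathcal F_t$ and the event that the sample of timestep $t$ is rejected. In both cases $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$.

[^1]: The original proofs need this convention too, to apply the lemma of Singh et al. and the convergence of Q-learning. It cannot be dropped. Take the LVM with one pair, $\gamma=0$ and equally likely rewards $\pm1$. Using rate $1/k$ for the $k$-th positive reward and rate 0 for negative rewards gives $Q\to1$, while $Q^*=0$.

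The following statement contains Theorems 10 and 12 of van Seijen et al. (2011).

**Theorem 3** *For every best-match LVM or NTM control algorithm, $Q\to Q^*$ w.p.1 under these conditions:*

1. *There are finitely many states and actions.*
2. *For every $x$, $\alpha_t(x)\in[0,1]$, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ w.p.1. Here $\alpha_t(x)=0$ unless $x=x_t$ and, for the NTM, the sample is rejected.*
3. *The reward of every transition has finite variance.*
4. *$\gamma<1$.*

*For the NTM, $\sum_t\alpha_t(x)=\infty$ is not required on paths where $x$ has infinitely many visits but finitely many rejected samples.*

The last sentence covers pairs whose next states all fit in the model. The proof uses one auxiliary process.

**Definition 4** *The ideal run starts from the same tables as the actual run and uses the same samples, rates, acceptance decisions and update schedule, but has $V^*$ in place of $V$ in every target. Its tables are denoted by $\bar Q$ and $\bar Q^{mf}$.*

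Appendix A shows first that $\bar Q\to Q^*$ and then that $Q-\bar Q\to0$.

## 5. Discussion

The original NTM proof measures the errors of both tables in one norm. In that norm, a best-match update contracts by the factor $1-p+\gamma p$, where $p$ is the probability of acceptance, so pairs with $p=0$ need separate treatment. Best-match updates also lack the decaying rate that the lemma of Singh et al. (2000) requires. That proof therefore builds a damped process with artificial rates, applies the lemma to it, and removes the damping with a second contraction lemma. The LVM is handled by a different argument, a coupling with Q-learning.

These steps are unnecessary here because the two runs can only drift apart through their targets, where every error has already been multiplied by $\gamma$. Passing such an error from $Q^{mf}$ to $Q$ does not have to shrink it again. Probability is needed only for scalar averages of the $y_t$, and the limits of $\hat{\mathcal P}$ and $\hat{\mathcal R}$ are never computed. Since Q-learning belongs to the LVM class, its convergence is a consequence of the proof.

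The proof also gives a small extension. Suppose the NTM uses rate $1/k$ for the $k$-th rejected sample of each pair. Then the last term of Equation 5 below is identically zero. No other step uses the sets $M_t(x)$, so convergence holds for every acceptance rule, even one that inspects the rewards.

## 6. Future Work

Lemma 6 below is deterministic, so a quantitative version might turn concentration bounds for averages into finite-time bounds for best-match learning. It would be of particular interest to show how such bounds improve with the size of the model. Function approximation would need a different argument, because its updates are in general not convex combinations.

## 7. Conclusion

This article proved the convergence of best-match LVM and NTM control with a single comparison. With ideal targets, both algorithms compute averages that converge to $Q^*$. With the actual targets, the limiting error is finite and at most $\gamma$ times itself, and hence zero.

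## Appendix A. Proof of Theorem 3

Assume the conditions of Theorem 3. They imply that, w.p.1, every pair is visited infinitely often and so receives infinitely many best-match updates. Limits of tables are taken along the sequence of all updates.

### A.1 Convergence of $\bar Q$ to $Q^*$

**Lemma 5** *$\bar Q\to Q^*$ w.p.1.*

**Proof** Given $\mathcal F_t$ or $\mathcal G_t$, the target $y_t$ has one of finitely many distributions: that belonging to some pair, possibly conditioned on a set of next states of positive probability. Each has a finite second moment, so the bound $K$ in Lemma 2 exists for both filtrations. Fix a pair $x$.

*LVM.* The ideal target of a stored sample never changes. By induction over the visits, every best-match update of $x$ therefore sets $\bar Q(x)$ to the current running average of the $y_t$ with rates $\alpha_t(x)$. This tends to $Q^*(x)$ by (2) and Lemma 2.

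*NTM.* Let $A$ be the mean of $y_t$ over all samples of $x$ so far, and let $A^{rej}$ be the mean over the rejected ones (0 if there are none). The accepted samples contribute $A-wA^{rej}$ to (4), so every best-match update of $x$ sets

$$\bar Q(x)=A+w\,\big[\bar Q^{mf}(x)-A^{rej}\big]. \tag{5}$$

By (2) and Lemma 2 with the filtration $(\mathcal F_t)$, we have $A\to Q^*(x)$. It remains to show that the last term of (5) tends to 0.

On a path with finitely many rejections at $x$, the bracket is eventually constant and $w\to0$. On a path with infinitely many, let $M$ be the final value of $M_t(x)$. At all sufficiently late rejections at $x$,

$$E[y_t\mid\mathcal G_t]=E[\,r+\gamma V^*(s')\mid x,\ s'\notin M\,]=:m .$$

Both $\bar Q^{mf}(x)$ and $A^{rej}$ are running averages of the $y_t$. Their rates are $\mathcal G_t$-measurable, vanish except at rejections at $x$, and have infinite sum and finite sum of squares. By Lemma 2 both tend to $m$, so the bracket tends to 0. ■

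### A.2 Convergence of $Q$ to $\bar Q$

**Lemma 6** *On every path on which the learning-rate conditions hold and $\bar Q\to Q^*$, we have $Q-\bar Q\to0$.*

**Proof** Let $D=Q-\bar Q$ and $D^{mf}=Q^{mf}-\bar Q^{mf}$, both initially zero. Subtracting the two runs in (3) and (4) gives

$$D^{mf}(x)\leftarrow(1-\alpha)\,D^{mf}(x)+\alpha\,e, \tag{6}$$

$$D(x)\leftarrow w\,D^{mf}(x)+(1-w)\,e, \tag{7}$$

where $e$ is the difference between the targets of the two runs. The rewards cancel in $e$, so (1) gives

$$|e|\le\gamma\,\|Q-Q^*\|, \tag{8}$$

with $Q$ taken at the moment the target is computed.

*The error is bounded.* Since $\bar Q$ converges, there is a finite $B$ with $\|\bar Q-Q^*\|\le(1-\gamma)B$ at all times. Suppose that all entries of $D$ and $D^{mf}$ have so far stayed in $[-\gamma B,\gamma B]$. Then $\|Q-Q^*\|\le B$ so far, and by (8) the $e$ used in the next update lies in the same interval. Because (6) and (7) are convex combinations, so does the updated entry. By induction, $\|D\|\le\gamma B$ and $\|D^{mf}\|\le\gamma B$ at all times.

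*The error vanishes.* Let $L=\limsup\|D\|$, which is finite. Since $\bar Q\to Q^*$, (8) gives $\limsup|e|\le\gamma L$. Fix a pair $x$.

If $\sum_t\alpha_t(x)=\infty$, the successive updates (6) of $x$ use the rates $\alpha_t(x)$ in order, with targets computed at times tending to infinity. Lemma 1 then gives $\limsup|D^{mf}(x)|\le\gamma L$. Otherwise $x$ is an NTM pair with finitely many rejections, so $w\to0$ while $D^{mf}(x)$ stays bounded.

In both cases (7) gives $\limsup|D(x)|\le\gamma L$. Taking the maximum over the finitely many pairs yields $L\le\gamma L$, so $L=0$. ■

Lemmas 5 and 6 together give $Q\to Q^*$ w.p.1, which proves Theorem 3. ■
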